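# Fixed Effects and Group Size When the Assignment Model Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average treatment effects in $M$ groups of $N$ units under group-level unconfoundedness. The generalized Mundlak approach assumes that treatments and covariates follow an exponential family with a known sufficient statistic. We assume instead that their distribution belongs to an unknown analytic family with $k$ group-specific parameters, and we let outcomes differ arbitrarily across groups. A generic set of $2k+1$ group averages can then take the place of the sufficient statistic. We determine how large the groups have to be: the rate $(MN)^{-1/2}$ is attainable if and only if $N$ is at least of order $\max\{\log M,(\log M/\log\log M)^k\}$. Above this order our estimator has the limiting distribution of the doubly robust estimator that knows the propensity score and outcome regression of every group. If the family is exponential, order $\log M$ suffices for every $k$, even when the sufficient statistic is unknown.

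**Keywords:** fixed effects, groups, treatment effects, balancing scores, incidental parameters, minimax rates.

## 1 Introduction

Researchers who observe units in groups often estimate the effect of a binary treatment $W_i$ from the regression
$$Y_i=\alpha_{g(i)}+W_i\tau+X_i^\top\beta+\varepsilon_i ,$$
where $g(i)$ is the group of unit $i$. Mundlak (1978) showed that the same estimate results from replacing $\alpha_g$ with the group averages of $W_i$ and $X_i$. Arkhangelsky and Imbens (2024) turned this identity into a causal argument that needs no outcome model. If $(W_i,X_i)$ follows an exponential family with a group-specific parameter, then the group average of the sufficient statistic is a balancing score, and adjusting for it removes all group-level confounding.

That argument requires the family to be exponential and the researcher to know its sufficient statistic. Arkhangelsky and Imbens defend the first requirement as an approximation, and leave the choice of the statistic as an open problem. We ask what can be done without either requirement, and at what cost in group size. We make two sets of contributions.

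First, we construct an estimator for the case where the distribution of $(W_i,X_i)$ depends on $k$ group-specific parameters in an unknown analytic way. The researcher supplies group averages whose *expectations* distinguish between groups. They do not have to be sufficient, and a generic choice works. With $M$ groups of size $N$, the estimator recovers the unweighted average effect at the rate $(MN)^{-1/2}$ once $N$ exceeds a multiple of
$$N_*=\max\{\log M,\;K_*\},\qquad K_*=\Big(\frac{\log M}{\log\log M}\Big)^{k}. \tag{1.1}$$
Outcomes only need to be bounded. Existing methods for unknown latent structures require $N$ to grow as a power of $M$.

Second, we show that no estimator can work with groups of smaller order. For $N\ge(\log M)^{1+\epsilon}$ the minimax rate is
$$r_*=\frac1{\sqrt{MN}}+\frac{\sqrt{K_*}}{N\sqrt M}. \tag{1.2}$$
The second term is distinct from the usual incidental parameter bias, which is already negligible when $N$ is a large multiple of $\log M$. It arises because an error in the assignment model can be too small to detect and still be aligned with the outcomes. The term disappears if the family is known. It also disappears if the family is exponential with an unknown sufficient statistic. In terms of the order of the group size, therefore, the exponential form is valuable and knowledge of the statistic is not.

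## 2 Examples

Two examples explain the two terms in (1.1). The arguments in this section are informal, and the formal statements follow in Section 3.

### 2.1 No covariates

Let $e_g\in[1/4,3/4]$ be the treatment probability in group $g$. We would like to weight treated outcomes by $1/e_g$, which has no unbiased estimator. Every polynomial in $e_g$ of degree at most $N$ does have one, since a product of $j$ distinct treatment indicators has mean $e_g^j$. Polynomials approximate $1/e_g$ at a geometric rate, so the bias can be made of order $e^{-cN}$. This is negligible when $N$ is a large multiple of $\log M$. If $N$ is a small multiple of $\log M$, the average effect is not identified to the required accuracy.

### 2.2 Covariates

Now let $X_i$ be uniform on $[0,1]$, and suppose there are $K$ types of groups. Type $v$ has propensity score $1/2+\varepsilon\omega_v(x)$ and outcome regression $\eta\,\omega_v(x)$. The $\omega_v$ are sines and cosines, taken with both signs. There is no treatment effect, but a comparison of treated and control units that ignores the types has a bias of order $\varepsilon\eta$.

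A single unit cannot distinguish this bias from a true effect. The evidence lies in the association between the treatment of one unit and the outcome of another unit in the same group. There are about $MN^2$ such pairs, and the association is spread over $K$ patterns. The bias is therefore undetectable if $\varepsilon\eta$ is below $\sqrt K/(N\sqrt M)$.

It remains to ask how many types fit into a smooth $k$-parameter family. Place $K=\ell^k$ types on a grid of parameter values that is too fine for $N$ observations to resolve. When $N$ is a power of $\log M$, polynomial interpolation through this grid inflates the perturbation by a factor $\exp(C\ell\log\log M)$. Because $\varepsilon$ can be close to $M^{-1/2}$, we can afford $\ell$ of order $\log M/\log\log M$. This gives $K_*$.

### 2.3 Discussion

The number $K_*$ can also be read as a count of balancing scores. Group averages locate the parameter of a group to within a negative power of $N$. On such a neighborhood, a Taylor expansion of the log density of degree $\ell$ defines an exponential family with about $\ell^k$ sufficient statistics. Its error falls below the sampling error when $\ell$ is of order $\log M/\log N$.

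Arkhangelsky and Imbens observe that an exponential approximation, in the sense of Barron and Sheu (1991), helps only if its dimension is small relative to the number of observations. Our results show that when the family is unknown, a constraint of this kind binds every estimator: a group needs about as many units as the local approximation has statistics.

### 2.4 Related Literature

He (2018), Arkhangelsky and Imbens (2024), and Ben-Michael, Feller, and Keele (2026) adjust for specified sufficient statistics. This permits fixed $N$, but the target is in general a weighted effect. Our results require growing $N$ and do not replace theirs in that regime.

For a known likelihood, Hahn and Newey (2004) and Bonhomme, Jochmans, and Weidner (2026) reduce the incidental parameter bias to a higher power of $1/N$. Dhaene and Weidner (2023) and Beyhum et al. (2026) develop corrections of infinite order. We do not assume a known likelihood.

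Bonhomme, Lamadon, and Manresa (2022) introduced the injective moments on which our Assumption 3.3 is modeled. They, Feng (2020), and Deaner, Hsiang, and Zeleneev (2026) pool observations with similar latent characteristics. These papers need less smoothness than we do. Their error bounds contain inverse powers of the number of measurements, so that number must grow polynomially for inference at the parametric rate. They also tie outcomes to the latent variable.

We borrow four technical ideas.

- Unbiased estimation of approximating polynomials appears in Lepski, Nemirovski, and Spokoiny (1999). Koltchinskii and Li (2023) use Taylor polynomials around a pilot estimate.
- The projection-kernel correction is a second-order influence function in the sense of Robins et al. (2008). The mixture argument for the lower bound follows Robins et al. (2009).
- Learning a subspace before estimating a trace resembles Meyer et al. (2021).
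- The logarithmic lower bound is a standard moment-matching argument. See Zeng et al. (2024) for its use with treatment effects.

To our knowledge the threshold (1.1), the rate (1.2), and the separation between exponential and general families are new.

## 3 Identification, Estimation, and Inference

### 3.1 Setup

We treat the $M\ge3$ groups as fixed and write $n=MN$.

**Assumption 3.1 (Sampling and unconfoundedness).** *Units are independent, and the $N$ units of a group are identically distributed. We observe $W_i\in\{0,1\}$, $X_i\in[0,1]^d$, and $Y_i=Y_i(W_i)$, where $|Y_i(w)|\le1$. In each group, $W_i$ is independent of $(Y_i(0),Y_i(1))$ given $X_i$.*

The target is
$$\tau=\frac1M\sum_g\mathbb E_g[Y_i(1)-Y_i(0)].$$
The regressions $\mu_{gw}(x)=\mathbb E_g[Y_i(w)\mid X_i=x]$ need not be smooth or related across groups.

Let $p_{gw}(x)$ be the density of $(W_i,X_i)$ at $(w,x)$ in group $g$. Let $\mathcal C$ be the Banach algebra of complex functions on $[0,1]^d$ with $d+1$ continuous derivatives.

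**Assumption 3.2 (Unknown analytic family).** *We have $p_{gw}=p_w(\cdot\,;u_g)$ for unknown $u_g\in[-1,1]^k$ and an unknown family of densities bounded below by $1/B$. The maps $u\mapsto p_w(\cdot\,;u)$ extend holomorphically to the complex $r$-neighborhood of $[-1,1]^k$, with $\mathcal C$-norm at most $B$.*

Exponential families with a smooth positive carrier, a smooth statistic, and bounded parameters satisfy this assumption. So do probit assignment models with group-specific intercepts and slopes, combined with an analytic family for the covariates.

**Assumption 3.3 (Informative averages).** *For a known function $H(w,x)\in[-1,1]^D$, the mean $m(u)=\mathbb E_u[H(W,X)]$ satisfies $|m(u)-m(u')|\ge|u-u'|/B$ on $[-1,1]^k$.*

The map $m(\cdot)$ is unknown. We write $m_g=m(u_g)$, and we let $\mathcal M$ be the set of data distributions satisfying Assumptions 3.1–3.3. The constants $(d,k,D,B,r)$ are given. The symbol $\lesssim$ hides factors that depend only on them.

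Inner products $\langle\cdot,\cdot\rangle$ are in $L^2[0,1]^d$. Let $\psi_1,\psi_2,\dots$ be a sufficiently regular orthonormal wavelet basis, ordered by resolution (Cohen, Daubechies, and Vial, 1993). Let $\Pi_J$ be the projection on its first $J$ elements. The wavelet characterization of Sobolev spaces and the Sobolev embedding give
$$\sum_j j^{2+2/d}|\langle f,\psi_j\rangle|^2\lesssim\|f\|_{\mathcal C}^2,\qquad \|f\|_{L^4}^2\lesssim\|f\|_\sharp^2\equiv\sum_j\sqrt j\,\langle f,\psi_j\rangle^2 , \tag{3.1}$$
the second for real $f$. For a pair $(f_0,f_1)$ we add the squared norms.

### 3.2 Identification Results

Assumption 3.3 asks much less of the researcher than a sufficient statistic does.

**Proposition 1 (Generic averages).** *Suppose Assumption 3.2 holds and $u\mapsto p(\cdot\,;u)$ is injective with an injective derivative. For all large $J$, almost every choice of $2k+1$ linear combinations of the functions $\mathbf 1_{W=w}\psi_j(X)$, $j\le J$, satisfies Assumption 3.3 after rescaling, for some constant $B$.*

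Proofs for this subsection are in Appendix A. The next result expresses the assignment model as an analytic function of the population averages.

Let $\mathbb F$ be the set of pairs $P=(P_0,P_1)$ of holomorphic maps from $\{h\in\mathbb C^D:|h|_\infty<2\}$ to $\mathcal C$ that have norm at most $B$, have real part at least $1/(2B)$, and are real for real $h$.

**Lemma 1.** *There is a constant $\rho>0$ with the following property. If $c\in\mathbb R^D$ is within $\rho$ of $m([-1,1]^k)$ in the maximum norm, then some $P^\circ\in\mathbb F$ satisfies*
$$P^\circ_w\big((m(u)-c)/\rho\big)=p_w(\cdot\,;u)\quad\text{whenever } u\in[-1,1]^k,\ |m(u)-c|_\infty\le\rho .$$

Thus $h_g=(m_g-c)/\rho$ would serve as a balancing score if we observed it. We do not, but we can evaluate analytic functions at $h_g$ with almost no bias.

Take a block of $N_0$ units from group $g$, and let $L=\lceil2\log n\rceil$. Estimate a monomial $h_{g,s_1}\cdots h_{g,s_j}$ by averaging $\prod_{l\le j}\{H_{s_l}(W_{i_l},X_{i_l})-c_{s_l}\}/\rho$ over distinct units $i_1,\dots,i_j$ in the block. For a holomorphic function $F$, define the *bracket* $F[g]$ by substituting these estimates into the Taylor polynomial of $F$ of degree $L$ at zero.

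**Lemma 2.** *Let $F$ be holomorphic with values in a Hilbert space, and let $\|F\|_\infty$ be its supremum norm on $|h|_\infty\le1/2$. If $|h_g|_\infty\le1/16$ and $N_0/L$ exceeds a constant, then*
$$\|\mathbb EF[g]-F(h_g)\|\lesssim\frac{\|F\|_\infty}{n^2},\qquad \mathbb E\|F[g]-F(h_g)\|^2\lesssim\frac{\|\nabla F(h_g)\|^2}{N_0}+\frac{\|F\|^2_\infty}{N_0^2}.$$

If the family were known, we could stop here. We would use a third of each group to choose $c$, a third to form the bracket of the inverse propensity score, and a third to average the weighted outcomes. By Lemma 2 the error would be $O_p(n^{-1/2})$ for $N\ge C\log M$. The difficulty is that $P^\circ$ is unknown.

### 3.3 Estimation and Inference

Set $a=1/(12d)$ and $\gamma=a/(D+2)$, and define
$$t=\Big(\frac{\log n}{N}\Big)^{\gamma},\quad N_0=\lfloor tN\rfloor,\quad \ell=\Big\lceil\frac{4\log n}{\log(1/t)}\Big\rceil,\quad K=\ell^k,\quad J=K+\lceil N_0^{1/3}\rceil .$$
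In each group set aside ten blocks of $N_0$ units. The remaining units form the main block. Each step below uses new blocks, with brackets and sample means computed on different blocks. We describe the estimator of $\theta_g=\mathbb E_g[Y_i(1)]$. The control mean is handled by exchanging the treatment labels.

**Step 1: Form cells.** Partition $[-1,1]^D$ into $O(t^{-D})$ cubes of side at most $t$. Assign each group to the cube containing its block mean of $H$. The remaining steps are carried out separately in each cell. The point $c$ is the center of the cube, and $\operatorname{avg}$ denotes the average over the groups in the cell.

**Step 2: Fit the assignment model.** Write $P_{wj}=\langle P_w,\psi_j\rangle$, and let $\hat p_{gwj}$ be the block mean of $\mathbf 1_{W_i=w}\psi_j(X_i)$. Choose $P\in\mathbb F$ to minimize, to within $1/n$, the corrected least squares criterion
$$\operatorname{avg}\sum_{w,j}\sqrt j\,\Big\{(P_{wj}^2)[g]-2P_{wj}[g]\,\hat p_{gwj}\Big\}.$$
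Let $\Lambda=\log(P_0/P_1)$ be the fitted log odds, a function of $x$ and $h$.

**Step 3: Choose the functions to balance.** Let $\phi(h)=(h^\alpha)_\alpha$ be the vector of all monomials. Form the matrix $\hat b$ whose $j$th row is
$$\hat b_j=\operatorname{avg}\Big(\phi\cdot\text{block mean of }W_iY_ie^{\Lambda(X_i)}\psi_j(X_i)\Big)[g].$$
Compute a second copy $\hat b'$ from new blocks. We identify columns with functions of $x$ through the basis.

Split the rows into bands $(J_s,J_{s+1}]$, where $J_0=J$ and $J_{s+1}=\lceil J_s^{3/2}\rceil$, stopping once $J_s\ge n$. In each band, take the projection on the $K$ leading left singular vectors of that part of $\hat b$, and let $\Pi'$ be the sum of these projections. Let $\Pi''$ project on the $K$ leading left singular vectors of $\Pi'\hat b'$. Vectors with zero singular value are omitted. Put $\Pi=\Pi_J+\Pi''$. This is an orthogonal projection of rank at most $2J$, and we write $\Pi(x,x')$ for its kernel.

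**Step 4: Estimate the group effects.** Let $\zeta_j=(1-W_j)/P_0(X_j)-W_j/P_1(X_j)$. Let $U_g(h)$ be the average, over ordered pairs $i\ne j$ in the main block, of
$$W_iY_i\Big(1+e^{\Lambda(X_i)}\big\{1-((I-\Pi)\Lambda)(X_i)+\Pi(X_i,X_j)\,\zeta_j\big\}\Big). \tag{3.2}$$
Set $\hat\theta_g=U_g[g]$. Subtracting the analogous control mean gives $\hat\tau_g$, and $\hat\tau=M^{-1}\sum_g\hat\tau_g$.

In (3.2), $1+e^\Lambda$ is the fitted inverse propensity score. The kernel term corrects the imbalance that remains within the group along the range of $\Pi$. Each direction in that range adds variance, so the directions have to be chosen with care. Step 3 uses the outcomes to find the few along which an error in the assignment model would cause bias.

**Theorem 1 (Rate).** *There are constants $C_0$ and $C$ such that, for $N\ge C_0\log M$, every distribution in $\mathcal M$, and every $A>0$,*
$$\Pr\Big(|\hat\tau-\tau|>A\Big\{\frac1{\sqrt{MN}}+\frac{\sqrt K}{N\sqrt M}\Big\}\Big)\le\frac CA+\frac Cn .$$

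The proof is in Appendix B. The bound is uniform over $u_1,\dots,u_M$, so the heterogeneity may be discrete, continuous, or arbitrarily weak.

For inference, let $e_g=p_{g1}/(p_{g0}+p_{g1})$ and define
$$\mathbb V=\frac1M\sum_g\operatorname{Var}_g\Big(\mu_{g1}(X)-\mu_{g0}(X)+\frac{W(Y-\mu_{g1}(X))}{e_g(X)}-\frac{(1-W)(Y-\mu_{g0}(X))}{1-e_g(X)}\Big).$$
This is $n$ times the variance of the doubly robust estimator that knows $e_g$ and $\mu_{gw}$ in every group (Hahn, 1998). To estimate it, repeat Step 4 on each half of the main block, keeping the same bracket block. Call the results $\hat\tau_g'$ and $\hat\tau_g''$, and set $\hat{\mathbb V}=\frac N{4M}\sum_g(\hat\tau'_g-\hat\tau''_g)^2$.

**Theorem 2 (Inference).** *Consider a sequence in $\mathcal M$ with $M\to\infty$, $N/N_*\to\infty$, and $\mathbb V$ bounded away from zero. Suppose that*
$$\lim_{J'\to\infty}\limsup_{M\to\infty}\frac1M\sum_g\|(I-\Pi_{J'})\mu_{gw}\|^2=0,\qquad w=0,1. \tag{3.3}$$
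*Then $\sqrt{n/\mathbb V}\,(\hat\tau-\tau)\to_d\mathcal N(0,1)$ and $\hat{\mathbb V}-\mathbb V\to_p0$.*

Condition (3.3) involves no rate and no smoothness. By the law of large numbers, it holds almost surely when the groups are drawn from a fixed population.

### 3.4 Lower Bounds

**Theorem 3.** *There is $c>0$ such that the following statements hold for all large $M$ and every estimator $\tilde\tau$.*

*(i) Suppose some family satisfies Assumptions 3.2 and 3.3 with $B/2$ in place of $B$. Then for every $N$,*
$$\sup_{\mathcal M}\Pr(|\tilde\tau-\tau|\ge c\,r_*)\ge1/4 .$$
*The bound remains true if the supremum is restricted to families that converge to the given one, and to models where $\mu_{g1}(x)-\mu_{g0}(x)$ depends on neither $g$ nor $x$.*

*(ii) Suppose an admissible family contains, for each $\pi\in[1/4,3/4]$, the law under which $X$ is uniform and $W$ is an independent Bernoulli($\pi$) variable. If $N\le(\log M)/12$, then*
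$$\sup_{\mathcal M}\Pr(|\tilde\tau-\tau|\ge M^{-1/4})\ge1/4,$$
*even if that family is known.*

The proof is in Appendix C. Both hypotheses hold, for suitable $H$, $B$, and $r$, for the exponential family with densities proportional to $\exp\{2u_1w+\sum_{j=2}^ku_j\cos(2\pi jx_1)\}$.

**Corollary 1 (Required group size).** *Suppose the hypotheses of Theorem 3 hold and $M\to\infty$. The rate $(MN)^{-1/2}$ is attained uniformly over $\mathcal M$ if $N\ge CN_*$, and no estimator attains it if $N/N_*\to0$. For fixed $\epsilon>0$ and $N\ge(\log M)^{1+\epsilon}$, the minimax rate is $r_*$.*

*Proof.* If $N\ge(\log M)^{1+\epsilon}$, then $\log(1/t)$ is of order $\log N$, so $K=O(K_*)$. This covers $N\ge N_*$ when $k\ge2$. When $k=1$ we have $K\lesssim\log n\lesssim N$. Apply Theorems 1 and 3. ∎

For $k\ge2$ and $C_0\log M\le N\le(\log M)^{1+\epsilon}$, our upper and lower rates can differ by a factor of up to $(\log\log M)^{k/2}$. This does not affect the threshold.

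Theorem 3(i) uses constant conditional effects, so it applies to every weighted average of them. In particular, with fixed $N$ no such average can be estimated at the rate $M^{-1/2}$ uniformly over a neighborhood of any analytic family.

## 4 Extensions

### 4.1 Exponential Families with Unknown Balancing Scores

Suppose, in addition, that
$$\log p_w(x;u)=S_0(w,x)+u^\top S(w,x)-A(u), \tag{4.1}$$
where $S_0$ and $S$ are unknown. The log odds are then exactly of low rank across groups, and Step 3 needs only a bounded number of columns.

Let $J_*$ be a sufficiently large constant and set $K=2J_*+1$. In Step 3, replace $\phi$ by the vector whose entries are $1$ and
$$\langle\log P_w-1,\psi_j\rangle+\text{block mean of }\frac{\mathbf 1_{W_i=w}\psi_j(X_i)}{P_w(X_i)},\qquad w=0,1,\quad j\le J_*, \tag{4.2}$$
computed on a separate block for each copy of $\hat b$.

**Theorem 4.** *Under Assumptions 3.1–3.3 and (4.1), the modified estimator satisfies Theorem 1 with this bounded $K$. Its error is therefore $O_p((MN)^{-1/2})$ for $N\ge C_0\log M$. Theorem 2 holds for it with $\log M$ in place of $N_*$.*

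By Theorem 3(ii), the order $\log M$ cannot be improved in general, even when $S$ is known.

### 4.2 Population Effects

Suppose the groups are a random sample and the target is the population average effect. It differs from $\tau$ by $O_p(M^{-1/2})$, so the benchmark rate is $M^{-1/2}$. Theorem 1 delivers this rate when $N\ge C\max\{\log M,\sqrt{K_*}\}$. For $k\le2$ this is because $\sqrt K\lesssim\log n$, and for $k\ge3$ it is because $K\lesssim K_*$.

The constructions behind Theorem 3 draw groups independently from a population, so this order is also necessary. Logarithmic groups thus suffice for the population effect exactly when $k\le2$.

## 5 Conclusion

Group averages can remove group-level confounding without being sufficient statistics and without a known assignment model. The price is a group size of order $\max\{\log M,(\log M/\log\log M)^k\}$, which an exponential form reduces to $\log M$. Our estimator is designed to establish these orders. It uses generous sample splitting and given regularity bounds, and we have not studied its numerical performance.

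## Appendix A. Identification results

**Proof of Proposition 1.** This is Whitney's projection argument. Consider the secants $\{p(\cdot;u)-p(\cdot;u')\}/|u-u'|$ together with the derivatives of $p$ in unit directions. They form a compact subset of $L^2$ that does not contain zero. For large $J$, their vectors of first $J$ coefficients are therefore bounded away from zero.

These vectors are smoothly parameterized by sets of dimension at most $2k$. The linear maps to $\mathbb R^{2k+1}$ that annihilate a given nonzero vector have codimension $2k+1$. Hence almost every linear map annihilates none of them, and compactness gives a uniform lower bound. ∎

**Proof of Lemma 1.** Pick $u^\circ$ with $|m(u^\circ)-c|_\infty\le\rho$. By Assumption 3.3, the derivative $m'(u^\circ)$ has a real left inverse $T$ of norm at most $B$. The map $u\mapsto T\{m(u)-m(u^\circ)\}$ has derivative $I$ at $u^\circ$, and Cauchy's estimates bound its second derivatives. It is thus injective on a complex ball of fixed radius about $u^\circ$. It has a holomorphic Lipschitz inverse $\upsilon$ on a fixed ball about zero, and $\upsilon$ is real at real points.

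Set $P^\circ_w(h)=p_w(\cdot\,;\upsilon(T\{c+\rho h-m(u^\circ)\}))$. For small $\rho$ this is defined on $|h|_\infty<2$ and is uniformly within $1/(2B)$ of $p_w(\cdot;u^\circ)$. Hence $P^\circ\in\mathbb F$. If $|m(u)-c|_\infty\le\rho$, Assumption 3.3 places $u$ in the ball of injectivity, which gives the identity. ∎

**Proof of Lemma 2.** Normalize $\|F\|_\infty=1$, and let $F_L$ be the Taylor polynomial. The coefficient of $h^\alpha$ has norm at most $2^{|\alpha|}$. Hence $F_L$ is bounded on $|h|_\infty\le1/4$, and $\|F-F_L\|\lesssim e^{-L}\le n^{-2}$ on $|h|_\infty\le1/8$. By Cauchy's estimates the same bound holds for $\nabla(F-F_L)$ at $h_g$. Since $\mathbb EF[g]=F_L(h_g)$, the first claim follows.

Let $z_i=\{H(W_i,X_i)-m_g\}/\rho$. Expanding each product in the bracket around $h_g$ gives
$$F[g]-F_L(h_g)=\sum_{j=1}^L\binom{N_0}{j}^{-1}\sum_{i_1<\dots<i_j}\frac{D^jF_L(h_g)(z_{i_1},\dots,z_{i_j})}{j!}.$$
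The inner summands are orthogonal, and Cauchy's estimates bound their squared norms by $C^j$. The $j$th term thus has second moment at most $(Cj/N_0)^j$. If $CL/N_0\le1/4$, the terms with $j\ge2$ contribute $O(N_0^{-2})$ in total. The first term contributes $O(\|\nabla F_L(h_g)\|^2/N_0)$. ∎

## Appendix B. Inference results

**Notation.** Taking $C_0$ large makes $N/\log n$ as large as we wish. Then $t$ is small, while $N_0/L$ and $N_0t^2/\log n$ are large. By Hoeffding's inequality, with probability at least $1-C/n$ every block mean in Step 1 is within $t$ of $m_g$ in each coordinate. We condition on Step 1 and on this event. Then $|m_g-c|_\infty\le2t$, and Lemmas 1 and 2 apply.

For a cell with $M_c$ groups, let $\delta=(M_cN_0)^{-1/2}$. Define
$$\Delta_g=P(h_g)-P^\circ(h_g),\qquad R^2=\operatorname{avg}\|\Delta_g\|_\sharp^2,$$
$$\lambda_g=\log(p_{g0}/p_{g1}),\qquad q_g=p_{g1}\mu_{g1},\qquad y_g=e^{\Lambda(h_g)}q_g .$$
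The functions $1/P_w$, $\log P_w$, and $e^\Lambda$ are holomorphic with bounded $\mathcal C$-norm, uniformly over $\mathbb F$. When a function inside a bracket depends on other blocks, we apply Lemma 2 in the Hilbert space of square-integrable functions of those blocks.

**Lemma B1.** *Let $\mathbb G(f)=\sum_\nu f_\nu Z_\nu$ be a random linear functional, and suppose $\|f\|_*\equiv(\mathbb E\,\mathbb G(f)^2)^{1/2}\lesssim\delta\|f\|_{\ell^2}$. For each integer $V\ge1$ there is a random variable $\xi$ with $\mathbb E\xi^2\lesssim1$ such that*
$$|\mathbb G(f)|\le\xi\,\big(\sqrt V\|f\|_*+\delta V^{-1/d}\big)$$
*simultaneously for all $f$ with $\sum_\nu\nu^{1+2/d}f_\nu^2\le C$.*

*Proof.* Split $f=f'+f''$ after coordinate $V$. Then $\|f'\|_*\le\|f\|_*+C\delta V^{-1/2-1/d}$. If $Z_1',Z_2',\dots$ is an orthonormal basis of the span of $Z_1,\dots,Z_V$, then $|\mathbb G(f')|^2\le\|f'\|_*^2\sum_sZ_s'^2$, and the sum has mean at most $V$. Also $|\mathbb G(f'')|^2\lesssim\sum_{\nu>V}\nu^{-1-2/d}Z_\nu^2$, which has mean $O(\delta^2V^{-2/d})$. ∎

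**Lemma B2.** $\mathbb ER^2\lesssim\delta N_0^{-a}$.

*Proof.* For $P\in\mathbb F$, put $f_{wj}=\sqrt j\,(P_{wj}-P^\circ_{wj})$ and
$$Q(h,h')=\sum_{w,j}\sqrt j\,\Big\{\big(P_{wj}(h)-P^\circ_{wj}(h')\big)^2-\big(P^\circ_{wj}(h)-P^\circ_{wj}(h')\big)^2\Big\}.$$
Then $Q(h_g,h_g)=\|\Delta_g\|_\sharp^2$. By Lemma 2, the criterion at $P$ minus the criterion at $P^\circ$ equals $R^2+\mathbb G_1(Q)-2\mathbb G_2(f)+O(n^{-2})$, where
$$\mathbb G_1(Q)=\operatorname{avg}\big\{Q(\cdot,h_g)[g]-\mathbb E\,Q(\cdot,h_g)[g]\big\},\qquad \mathbb G_2(f)=\operatorname{avg}\sum_{w,j}f_{wj}[g]\,(\hat p_{gwj}-\mathbb E\hat p_{gwj}).$$
Both are linear in the Taylor coefficients of their arguments. The $\ell^2$ norm of the coefficients bounds the supremum norm on the polydisc of radius $1/2$, up to a constant. Lemma 2, independence across groups, and boundedness of the densities therefore verify the hypothesis of Lemma B1.

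The coefficients also satisfy the decay condition of that lemma. Those of $Q$ decay geometrically in the degree. Those of $f$ satisfy $\sum_jj^{1+2/d}f_{wj\alpha}^2\lesssim4^{-|\alpha|}$ by (3.1). Order them by the value of $j(3/2)^{|\alpha|}$. The $\nu$th value is at least a multiple of $\nu$, and $(3/2)^{1+2/d}<4$.

The gradient of $Q$ in its first argument at $(h_g,h_g)$ is $O(\|\Delta_g\|_\sharp)$. Splitting the sum over $j$ at $V$ gives $\|f(h_g)\|^2\lesssim\sqrt V\|\Delta_g\|_\sharp^2+V^{-1-2/d}$. Lemma 2 then yields
$$\|Q\|_*^2\lesssim\delta^2\big(R^2+N_0^{-1}\big),\qquad\|f\|_*^2\lesssim\delta^2\big(\sqrt VR^2+V^{-1-2/d}+N_0^{-1}\big).$$
Applying Lemma B1 at the near-minimizer, we obtain
$$R^2\lesssim\xi\delta\big(V^{3/4}R+V^{-1/d}+\sqrt{V/N_0}\big)+1/n.$$
Hence $\mathbb ER^2\lesssim\delta^2V^{3/2}+\delta V^{-1/d}+\delta\sqrt{V/N_0}+1/n$. Take $V=\lceil N_0^{1/4}\rceil$ and use $n^{-1/2}\le\delta\le N_0^{-1/2}$. ∎

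**Lemma B3.** $\mathbb E\,|\operatorname{avg}\langle y_g,(I-\Pi)\lambda_g\rangle|\lesssim\delta N_0^{-a}$.

*Proof.* Condition on Step 2. Let $b$ be the matrix with columns $b_\alpha=\operatorname{avg}h_g^\alpha y_g$. For a matrix $A$ with rows $A_j$, let $\|A\|$ be the Hilbert–Schmidt norm and let $\|A\|_-^2=\sum_jj^{-2}\|A_j\|^2$.

By Lemma 1, $\lambda_g=\sum_\alpha\lambda_\alpha h_g^\alpha$ with $\|\lambda_\alpha\|_{\mathcal C}\lesssim2^{-|\alpha|}$. By (3.1) and Cauchy–Schwarz,
$$|\operatorname{avg}\langle y_g,(I-\Pi)\lambda_g\rangle|=\Big|\sum_\alpha\langle\lambda_\alpha,(I-\Pi)b_\alpha\rangle\Big|\lesssim\|(I-\Pi)b\|_- . \tag{B.1}$$
We use three facts to bound the right side.

*First, $b$ is within $O(n^{-2})$ of a matrix of rank at most $K$.* Fix a group $g_0$ in the cell. The $\ell^2$-valued map $u\mapsto\phi((m(u)-c)/\rho)$ is holomorphic and bounded on a fixed complex ball about $u_{g_0}$. Every $u_g$ in the cell is within $Ct$ of $u_{g_0}$. The Taylor polynomial in $u$ of degree $\ell-1$ has at most $K$ terms, and its error is of order $(Ct)^\ell\le t^{\ell/2}\le n^{-2}$.

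*Second, $\mathbb E\|\psi^\top(\hat b-b)\|^2\lesssim\delta^2$ for each fixed $\psi$ of unit $L^2$ norm.* With $\psi$ in place of $\psi_j$, the function inside the bracket in Step 3 has bounded second moment on $|h|_\infty\le1/2$. At $h_g$ it has mean $\langle\psi,y_g\rangle\phi(h_g)$ and variance $O(1/N_0)$. The claim follows from Lemma 2 and independence across groups.

*Third, if $\Gamma$ projects on the $K$ leading left singular vectors of $\hat A$, then for any $A_K$ of rank at most $K$,*
$$\|(I-\Gamma)A\|\le\|\hat A-A_K\|+\|\hat A-A\|\le2\|\hat A-A\|+\|A-A_K\| .$$
This is the Eckart–Young theorem combined with the triangle inequality.

Apply these facts in each band. Rows beyond the last band contribute $O(n^{-2})$, because $\|b\|\lesssim1$. Thus
$$\mathbb E\|(I-\Pi_J-\Pi')b\|_-^2\lesssim\sum_sJ_s^{-2}J_{s+1}\delta^2+n^{-2}\lesssim\delta^2J^{-1/2}+n^{-2}.$$
There are $O(\log\log n)=O(\log N)$ bands, so $\Pi'$ has rank $O(K\log N)$. It is independent of $\hat b'$, and its range involves only rows $j>J$. Applying the three facts to $\Pi'b$ gives
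$$\mathbb E\|(\Pi'-\Pi'')b\|_-^2\lesssim J^{-2}K(\log N)\,\delta^2\lesssim\delta^2J^{-1/2}.$$
Combine the last two displays with (B.1), and note that $J^{-1/4}\le N_0^{-1/12}\le N_0^{-a}$. ∎

**Proof of Theorem 1.** Condition on Steps 1–3. Write the Hoeffding decomposition of $U_g$ as $U_g=G_g+U_g^{(1)}+U_g^{(2)}$, with mean $G_g$, linear part $U^{(1)}_g$, and degenerate part $U^{(2)}_g$. With $\varrho_g=p_{g0}/P_0-p_{g1}/P_1$,
$$G_g=\big\langle q_g,\;1+e^\Lambda\{1-(I-\Pi)\Lambda+\Pi\varrho_g\}\big\rangle .$$

*Bias.* At $h=h_g$ we have, pointwise in $x$,
$$\varrho_g=\lambda_g-\Lambda+O(|\Delta_g|^2),\qquad e^{\lambda_g}=e^\Lambda(1+\lambda_g-\Lambda)+O(|\Delta_g|^2).$$
Since $\theta_g=\langle q_g,1+e^{\lambda_g}\rangle$ and $\Pi$ is a contraction in $L^2$,
$$G_g(h_g)-\theta_g=-\langle y_g,(I-\Pi)\lambda_g\rangle+O(\|\Delta_g\|_{L^4}^2).$$
Use (3.1) and Lemmas B2 and B3, and sum over the $O(t^{-D})$ cells by Cauchy–Schwarz:
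$$\mathbb E\Big|\frac1M\sum_g\{G_g(h_g)-\theta_g\}\Big|\lesssim\sum_c\frac{M_c}{M}\frac{N_0^{-a}}{\sqrt{M_cN_0}}\lesssim\frac{t^{-(D+2)/2}N^{-a}}{\sqrt n}\le\frac{N^{-a/2}}{\sqrt n}. \tag{B.2}$$
The last step uses $1/t\le N^\gamma$.

*Variance.* On $|h|_\infty\le1/2$, the $L^2$ norms of $G_g$, $U^{(1)}_g$, and $U^{(2)}_g$ are $O(1)$, $O(N^{-1/2})$, and $O(\sqrt J/N)$. The last bound uses $\iint\Pi(x,x')^2\,dx\,dx'=\operatorname{rank}\Pi$.

Differentiating $G_g$ at $h_g$ in any coordinate gives
$$\partial G_g=\langle y_g\,\partial\Lambda,\;1-(I-\Pi)\Lambda+\Pi\varrho_g\rangle+\langle y_g,\;\Pi\,\partial\varrho_g-(I-\Pi)\partial\Lambda\rangle .$$
Here $\partial\varrho_g=-\partial\Lambda+O(|\Delta_g|)$ and $\|(I-\Pi)\Lambda\|\lesssim1/J$. The leading terms cancel, and $|\partial G_g|\lesssim\|\Delta_g\|_\sharp+1/J$.

Define $s_g=\hat\theta_g-G_g(h_g)-U_g^{(1)}(h_g)$. Applying Lemma 2 to each of the three parts of $U_g$ shows that $s_g$ has conditional mean $O(n^{-2})$ and conditional second moment of order at most
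$$\frac{\|\Delta_g\|^2_\sharp+J^{-2}}{N_0}+\frac1{N_0^2}+\frac J{N^2}.$$
By Lemma B2 and the definitions of $J$ and $N_0$, it follows that
$$\frac NM\sum_g\mathbb Es_g^2\lesssim t^{-1}N_0^{-1/2}+J/N\lesssim N^{-1/4}+K/N. \tag{B.3}$$
The pairs $(s_g,U_g^{(1)}(h_g))$ are conditionally independent across groups, and $U_g^{(1)}(h_g)$ has mean zero. Together with (B.2), this gives
$$\mathbb E\Big|\frac1M\sum_g(\hat\theta_g-\theta_g)\Big|\lesssim n^{-1/2}(1+K/N)^{1/2}.$$
The same bound holds for the control mean. Markov's inequality and the bound $C/n$ on the failure of Step 1 finish the proof. ∎

**Proof of Theorem 2.** Here $t\to0$, and $K/N\to0$ by the bounds in the proof of Corollary 1. By (B.2) and (B.3), only the linear terms matter at the scale $n^{-1/2}$. The term $U_g^{(1)}(h_g)$ is the centered mean over the main block of
$$WY\big(1+e^\Lambda\{1-(I-\Pi)\Lambda+\Pi\varrho_g\}\big)+\zeta\,\Pi y_g .$$
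Since $y_g=p_{g0}\mu_{g1}+O(|\Delta_g|)$, the $L^2$ distance of this function from $\mu_{g1}+W(Y-\mu_{g1})/e_g$ is at most a multiple of
$$\|\Delta_g\|_\sharp+1/J+\|(I-\Pi_J)(p_{g0}\mu_{g1})\| .$$
The mean square of this bound over groups tends to zero. For the first term this is Lemma B2. For the last, approximate $\mu_{g1}$ by $\Pi_{J'}\mu_{g1}$ using (3.3), and note that for fixed $J'$ the functions $p_{g0}\Pi_{J'}\mu_{g1}$ lie in a compact subset of $L^2$.

Thus $\hat\tau-\tau$ equals the centered average of the doubly robust scores over the main blocks, up to $o_p(n^{-1/2})$. These scores are bounded and independent, and the main blocks contain $n(1-o(1))$ units. Lyapunov's theorem gives the limit distribution.

In $\hat\tau'_g-\hat\tau''_g$ the terms $G_g[g]$ cancel. By the preceding bounds, $\sqrt N(\hat\tau'_g-\hat\tau''_g)$ can be replaced, in mean square over groups, by $\sqrt N$ times the difference of the two half-block means of the scores. These variables are independent and have bounded fourth moments. Their variances average to $4\mathbb V+o(1)$. Chebyshev's inequality gives $\hat{\mathbb V}-\mathbb V\to_p0$. ∎

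**Proof of Theorem 4.** Only Lemma B3 needs to be re-established. Without loss of generality, $S_0=\log p(\cdot;0)$ and $S=\nabla_u\log p(\cdot;0)$. Both are bounded in $\mathcal C$, and $\mathbb E_0S=0$. Since $m'(0)=\mathbb E_0[HS^\top]$, Assumption 3.3 implies
$$\|v^\top S-v_0\|\gtrsim|v|+|v_0|\qquad\text{for all }(v,v_0)\in\mathbb R^{k+1}.$$
By (3.1), the same bound holds for $\Pi_{J_*}(v^\top S-v_0)$ when $J_*$ is a large constant.

It follows that $(u_g,A(u_g))$ is a bounded linear function of the vector $\beta_g$ whose entries are $1$ and $\langle\log p_{gw},\psi_j\rangle$, $j\le J_*$. Therefore $\lambda_g=\sum_{\alpha=1}^K\lambda_\alpha\beta_{g\alpha}$, with $\|\lambda_\alpha\|_{\mathcal C}\lesssim1$.

Let $\tilde\beta_g$ be the mean at $h_g$ of the vector that replaces $\phi$. By (4.2), its entries differ from those of $\beta_g$ by $\langle z-1-\log z,\psi_j\rangle$, where $z=p_{gw}/P_w(h_g)$. This difference is $O(\|\Delta_g\|_\sharp^2)$. With $b_\alpha=\operatorname{avg}\tilde\beta_{g\alpha}y_g$, inequality (B.1) therefore holds with an additional term $O(R^2)$, which Lemma B2 controls.

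The matrix $b$ now has $K$ columns, so the first fact in Lemma B3 is immediate. The second holds because the function inside the bracket is a product of two independent block means of variables with bounded second moments. The rest of the argument is unchanged. ∎

## Appendix C. Lower bounds

**Proof of Theorem 3(i).** We use outcomes in $\{-1,1\}$. The bound $cn^{-1/2}$ follows by comparing $\mu_{gw}=0$ with $\mu_{gw}=2cw\,n^{-1/2}$, since the Kullback–Leibler divergence is $O(c^2)$. It remains to obtain the second term of $r_*$, and we may assume $N\le(\log M)^k$. The symbols $\ell$ and $K$ are redefined in this proof.

*Construction.* Let $\ell$ be the largest multiple of 4 below $c_1\log M/\log\log M$, and set
$$K=\ell^k,\qquad\eta=\frac{c_1}{N^2K},\qquad\varepsilon=\frac{c_2\sqrt K}{\eta N\sqrt M},$$
for small constants $c_1$ and $c_2$. Then $\varepsilon=M^{-1/2+o(1)}$, so $\varepsilon\le\eta^2$ for large $M$.

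Let $u^1,\dots,u^K$ be the regular grid in $[0,\eta^2]^k$ with $\ell$ points per side. Let $L_v$ be the tensor Lagrange polynomial equal to one at $u^v$ and zero at the other grid points. Let $\omega_1,\dots,\omega_K$ enumerate the functions $\pm\sqrt2\cos(2\pi jx_1)$ and $\pm\sqrt2\sin(2\pi jx_1)$, $1\le j\le K/4$. With $\Omega(x,x')=K^{-1}\sum_v\omega_v(x)\omega_v(x')$, we have
$$\sum_v\omega_v=0,\qquad\Omega(x,x)=1,\qquad\iint\Omega^2=2/K. \tag{C.1}$$

Let $p$ be the given family. Write $p^\circ=p(\cdot;0)$, let $e^\circ$ be its propensity score, and put $\sigma(w,x)=w-e^\circ(x)$. Define
$$\tilde p_w(x;u)=p_w(x;u)+\varepsilon\,\sigma(w,x)\,p^\circ_w(x)\sum_vL_v(u)\,\omega_v(x).$$
The perturbation sums to zero over $w$. On the complex $r$-neighborhood of the cube, $|L_v|\le(C\ell/\eta^2)^{k\ell}$. This is at most $M^{1/4}$ for small $c_1$ and large $M$, because $\log(C\ell/\eta^2)\lesssim\log\log M$. The $\mathcal C$-norm of the perturbation is thus $O(\varepsilon K^{d+2}M^{1/4})=o(1)$. By Cauchy's estimates its derivative in $u$ on the cube is also $o(1)$. Hence $\tilde p$ satisfies Assumptions 3.2 and 3.3 with constant $B$.

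Each group independently draws a uniform type $v$ and has $u_g=u^v$. We compare two hypotheses:

- $\mathrm H_0$: the family is $p$, and $\mu_{gw}=\eta\,\omega_v$.
- $\mathrm H_1$: the family is $\tilde p$, and $\mu_{gw}=\eta\,\omega_v-\varepsilon\eta\,\sigma(w,\cdot)$.

For every draw of the types, all conditional effects equal $0$ under $\mathrm H_0$ and $-\varepsilon\eta$ under $\mathrm H_1$.

*Distance.* Take densities relative to the law $\mathbb P_*$ under which $(W,X)\sim p^\circ$ and $Y$ is an independent fair sign. For one unit of type $v$, the densities $f^0$ and $f^1$ under the two hypotheses satisfy, uniformly,
$$f^0=1+\eta Y\omega_v+O(\eta^2),\qquad f^1-f^0=\varepsilon\sigma\{\omega_v+\eta Y(\omega_v^2-1)\}+O(\varepsilon\eta^2).$$
Use the identity $\prod_if_i^1-\prod_if^0_i=\sum_i(f_i^1-f_i^0)\prod_{j<i}f_j^1\prod_{j>i}f_j^0$. The product multiplying $f_i^1-f_i^0$ equals $1+\eta\sum_{j\ne i}Y_j\omega_v(X_j)+O(N^2\eta^2)$.

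Now average over $v$. By (C.1) the single-unit terms vanish, so the group densities differ by
$$\varepsilon\eta\sum_{i\ne j}\sigma_iY_j\,\Omega(X_i,X_j)+O(\varepsilon\eta^2N^3).$$
Under $\mathbb P_*$, $\sigma_i$ has mean zero given $X_i$, and the $Y_j$ are independent fair signs. The summands are therefore orthogonal, and each has second moment $O(1/K)$. The choice of $\eta$ makes the squared remainder $O(\varepsilon^2\eta^2N^2/K)$. The group density under $\mathrm H_0$ is at least $1/2$.

The chi-square divergence for one group is thus $O(\varepsilon^2\eta^2N^2/K)=O(c_2^2/M)$. For small $c_2$, the total variation distance between the two laws of the full sample is at most $1/2$. The values of $\tau$ differ by $\varepsilon\eta=c_2\sqrt K/(N\sqrt M)$, and $K$ is of order $K_*$. Le Cam's two-point bound finishes the proof. ∎

**Proof of Theorem 3(ii).** For $s=0,\dots,N$, let $\pi_s=1/4+s/(2N)$ and $z_s=(-1)^s\binom Ns/\pi_s$. An $N$th difference annihilates polynomials of degree below $N$, so
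$$\sum_sz_s\,\pi_s^j(1-\pi_s)^{N-j}=0,\qquad j=1,\dots,N. \tag{C.2}$$
The $N$th difference of the reciprocal function gives
$$\sum_sz_s=\frac{N!\,(2N)^{-N}}{\prod_s\pi_s}\ge(2e)^{-N},$$
while $\sum_s|z_s|\le4\cdot2^N$. Hence $\kappa\equiv\sum_sz_s/\sum_s|z_s|\ge11^{-N}/4\ge M^{-1/5}/4$.

Each group independently draws $s$ with probability proportional to $|z_s|$ and has treatment probability $\pi_s$. All its units have $Y_i(0)=0$. They have $Y_i(1)=\operatorname{sign}z_s$ under one hypothesis and $Y_i(1)=-\operatorname{sign}z_s$ under the other.

In a group with no treated unit the sign is not observed. For every other configuration of a group's data, the two hypotheses give the same probability by (C.2). The data therefore have the same law under both. Yet $\tau$ has mean $\kappa$ under one and $-\kappa$ under the other, with standard deviation at most $M^{-1/2}$. Since $\kappa\ge2M^{-1/4}$ for large $M$, the claim follows. ∎
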